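# Learning Koopman Spectra of High-Dimensional Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman spectral methods are used on systems with thousands of degrees of freedom, yet their learning guarantees either degrade exponentially with the dimension or rest on regularity conditions that hide it. We study Langevin dynamics in $\mathbb R^d$ with an unknown, possibly non-convex potential of bounded Hessian and bounded susceptibility, observed along one trajectory of $n$ states. No sparsity or parametric form is assumed. We prove that all eigenvalues above a fixed level, and the Koopman modes of the separated ones, can be learned to accuracy $\varepsilon$ with samples and time polynomial in $d$ and $1/\varepsilon$. For eigenfunctions this is impossible. The minimax risk for the leading one is of exact order $(\log d/\log n)^{3/2}$ when $d\le n\le\exp(d^{1/5})$, so it costs $d^{\Theta(\varepsilon^{-2/3})}$ samples. Extended Dynamic Mode Decomposition with a polynomial kernel attains this rate. In the same range the force field cannot be learned even to a small constant error. The sharp rate rests on a dimension-free third-order approximation inequality for Gibbs measures and a matching family of potentials.

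## 1 Introduction

The Koopman Mode Decomposition describes a stochastic dynamical system by eigenvalues, which give its time scales, eigenfunctions, which give its slow coordinates, and modes, which express an observable in those coordinates. It is estimated from trajectories by Extended Dynamic Mode Decomposition (EDMD) [21], the variational approach [16], and their kernel versions. A main application is molecular dynamics, where the state space has very high dimension.

Kostic, Lounici, Novelli and Pontil [13] proved non-asymptotic bounds for kernel estimators of eigenvalues and eigenfunctions, with Langevin dynamics as the leading example. Their bounds assume a regularity condition linking the operator to the kernel, and a decay condition on the covariance. These conditions are not derived from the potential, and the dimension enters through their constants. Other analyses leave the approximation error of the dictionary as an unknown [20], or work with smoothness classes in fixed dimension, where the exponent of the rate vanishes as $d$ grows [11, 15]. To our knowledge, none decides whether the spectrum of a system with an unknown potential can be learned from fewer than exponentially many samples.

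We answer this question for a nonparametric class that contains all well-conditioned convex potentials and many multi-well ones. The answer is different for eigenvalues and for eigenfunctions.

**Contributions and Organization.** **i)** We show that Koopman eigenfunctions lie within $O(m^{-3/2})$ of polynomials of degree $m$, uniformly in the dimension (Theorem 1). **ii)** We deduce that polynomial EDMD learns the Koopman operator in the $L^2$ operator norm (Theorem 2). **iii)** We determine the minimax rate for the leading eigenfunction (Theorem 3). **iv)** We show that, with time delays, a fixed degree suffices to learn eigenvalues and modes at polynomial cost (Theorem 4).

Section 2 gives the setting and Section 3 summarizes the results. Section 4 contains the approximation theory, Section 5 the operator norm bound, and Section 6 the spectral rates. Complete proofs are in the appendices.

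## 2 Background

**Langevin Dynamics and Koopman Operator.** Let $U\in C^\infty(\mathbb R^d)$ be such that $\pi=e^{-U}dx$ is a probability measure, and consider
$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t .$$
For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$, with the Euclidean or Frobenius norm on their values. For operators, $\|\cdot\|$ is the operator norm.

The operator $H=-\Delta+\nabla U\cdot\nabla$ is nonnegative and essentially self-adjoint on $C_c^\infty$. Its form domain is $W^{1,2}(\pi)$, in which $C_c^\infty$ is dense [2]. For a fixed lag $\tau>0$, the Koopman operator is $A=e^{-\tau H}$. We observe $x_t=X_{t\tau}$, $t=1,\dots,n$, along a stationary trajectory.

**Assumptions.** For $t>0$ and $\theta\in\mathbb R^d$, let $\pi^{t,\theta}\propto e^{\theta\cdot x-t|x|^2/2}\pi$. This is the equilibrium law under a harmonic restraint of stiffness $t$. Define the *susceptibility* $\chi(t)=\sup_\theta\|\mathrm{Cov}(\pi^{t,\theta})\|$.

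- **(BH)** *Bounded Hessian.* $-LI\preceq\nabla^2U\preceq LI$.
- **(BS)** *Bounded susceptibility.* $\int_0^t\chi(r)\,dr\le\log(1+Kt)$ for all $t>0$.

Condition (BS) is an equality for $N(0,KI)$. It is a form of the multiscale Bakry–Émery criterion [3, 7]. No constant below depends on derivatives of $U$ beyond the second.

**Example 1.** Condition (BS) holds in the following cases (Appendix A.1).

(a) $\nabla^2U\succeq\alpha I$ for some $\alpha>0$, with $K=1/\alpha$.

(b) $U=U_0+U_1$, where $\nabla^2U_0\succeq I$ and $U_1$ is $b$-Lipschitz, with $K=e^{b^2+4b}$. This allows several wells along unknown nonlinear reaction coordinates.

(c) (BH) holds and $\chi\le\chi_0$, with $K=\chi_0e^{1+\chi_0L}$. This covers $d$ weakly coupled double wells, which can have $2^d$ local minima, with $K$ independent of $d$.

Under (BS), $H$ has discrete spectrum $0=\lambda_0<1/K\le\lambda_1\le\lambda_2\le\cdots$, by (2) below. We write $f_i$ for orthonormal eigenfunctions, $\mu_i=e^{-\tau\lambda_i}$, and $\mathrm{gap}_i=\min_{j\ne i}|\mu_i-\mu_j|$. The *modes* of an observable $g$ are the numbers $\langle g,f_i\rangle$.

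**Two Estimators.** Let $\mathcal P_m$ be the space of polynomials of degree at most $m$, which is the reproducing kernel Hilbert space of $(1+x\cdot x')^m$. Let $D=\binom{d+m}{m}\le(d+1)^m$ be its dimension and $\Pi_m$ the orthogonal projector onto it in $L^2(\pi)$. Given a basis $\phi=(\phi_1,\dots,\phi_D)^\top$, let $\widehat C_j$ be the symmetric part of
$$\frac1{n-j}\sum_{t=1}^{n-j}\phi(x_t)\phi(x_{t+j})^\top .$$

*Polynomial EDMD* is the operator $\widehat G=\widehat C_0^{-1}\widehat C_1$ on $\mathcal P_m$. We denote its eigenpairs by $(\widehat\mu_i,\widehat f_i)$, with $\widehat\mu_0\ge\widehat\mu_1\ge\cdots$. It is the symmetrized, full-rank, unregularized case of the estimators in [13].

*Delayed EDMD*, with $J$ delays and regularization $\gamma$, uses the block matrices
$$\widetilde S=[\widehat C_{j+j'}]_{0\le j,j'<J}+3\gamma\,I_J\otimes\widehat C_0,\qquad \widetilde T=[\widehat C_{j+j'+1}]_{0\le j,j'<J}-3\gamma\,I_J\otimes\widehat C_0 .$$
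It solves $\widetilde T\widetilde v_i=\widetilde\mu_i\widetilde S\widetilde v_i$, with $\widetilde\mu_0\ge\widetilde\mu_1\ge\cdots$ and $\widetilde S$-orthonormal vectors $\widetilde v_i$. The $i$-th mode of $g$ is estimated by $\widehat b^\top\widetilde v_i$, where $\widehat b$ has blocks $\frac1{n-j}\sum_{t=1}^{n-j}g(x_t)\phi(x_{t+j})$, $0\le j<J$.

Neither estimator depends on the basis. Both run in time polynomial in $n$ and $D$.

## 3 The Problem and the Results in Brief

Fix $K$, $L$ and $\tau$. We ask how large $n$ must be to reach a small accuracy $\varepsilon$, uniformly over the potential, when $d$ is large. For eigenfunctions and modes we also fix the index and a lower bound on the gap.

| Object | Number of samples |
|---|---|
| Eigenvalues with $\lambda_i\le\Lambda$, and modes | at most $d^{2\lfloor K\Lambda\rfloor}\varepsilon^{-O(1)}$, up to logarithms |
| Leading eigenfunction $f_1$ | $d^{\Theta(\varepsilon^{-2/3})}$ |
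| Force $\nabla U$ in $L^2(\pi)$ | more than $\exp(d^{1/5})$ |

The $L^2(\pi)$ error in the force is what controls the relative entropy between path laws. In this sense the slow spectrum is far easier to learn than the dynamics.

The second row also limits what regularity conditions can deliver. No estimator of $f_1$, whether based on a kernel or on a learned representation, has risk $O(d^Cn^{-c})$ over this class. Indeed, for $n=d^a$ the minimax risk stays above a multiple of $a^{-3/2}$ as $d\to\infty$.

## 4 Approach

We compare functions with their conditional expectations under Gaussian noise. Let $X\sim\pi$, let $B$ be an independent standard Brownian motion, and let $\pi_s$ be the law of $Y_s=X+B_s$. Put
$$Q_sf(y)=\mathbb E[f(X)\mid Y_s=y],\qquad P_sh(x)=\mathbb E\,h(x+B_s).$$

**Proposition 1.** *Assume (BS). Let $m\ge0$, $r\ge0$, $h\in W^{1,2}(\pi_r)$, and let $u\in L^2(\pi)$ be orthogonal to $\mathcal P_m$. Then*
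$$|\mathbb E[h(Y_r)u(X)]|\le\sqrt{\frac{K+r}{m+1}}\,\Big(1+\frac rK\Big)^{-(m+1)/2}\|\nabla h\|_{\pi_r}\|u\|. \tag{1}$$
*In particular, for $f\in W^{1,2}(\pi)$,*
$$\|f-\Pi_mf\|^2\le\frac K{m+1}\|\nabla f\|^2. \tag{2}$$

We do not count this proposition as a contribution. For strongly log-concave measures, (2) was announced by Bizeul and Klartag and is proved in [9]; see also [10, Theorem 40]. The argument rests on the heat-flow calculus of Klartag and Putterman [12], which Serres [18] extended to multiscale curvature bounds. We give the proof under (BS) in Appendix A.2. On the hypercube, low-energy eigenspaces are approximated by low-degree polynomials in [6].

Inequality (2) gives an eigenfunction error of order $m^{-1/2}$, which is not sharp. Our first result gains two more orders while using only two derivatives of $U$.

**Theorem 1.** *Assume (BH) and (BS). For every $m\ge0$ and $f\in\mathrm{Dom}(H^{3/2})$,*
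$$\|f-\Pi_mf\|\le200\Big(\frac K{m+1}\Big)^{3/2}\|(H+L)^{3/2}f\|. \tag{3}$$

*Proof Sketch.* The noise $B_s$ has length about $\sqrt{sd}$, so a Taylor expansion of $v(X+B_s)$ has a remainder that grows with $d$. For the conditional expectation, however, we show that $Q_sv(Y_s)=v(X)+B_s\cdot\nabla v(X)+O(s)$ in $L^2$, with a dimension-free remainder. Applied to $v=\partial_if$, this shows that $Q_sf-P_sQ_{2s}f$ has gradient of size $O(s)$. We expand $f$ in these dyadic increments. By (1), only scales $s\lesssim K/m$ contribute, each by $O(sm^{-1/2})$. The full proof is in Appendix B. ∎

## 5 Bounding the Operator Norm Error

Define the bias and variance levels
$$a_m=200\Big(\frac{K(L+2/\tau)}{m+1}\Big)^{3/2},\qquad \gamma_J=4D(1+4KLm)^m\sqrt{\frac{J^3(1+K/\tau)}{\delta n}} .$$

**Theorem 2.** *Assume (BH) and (BS). Let $\delta\in(0,1)$ and suppose $\gamma_1\le1/2$. With probability at least $1-\delta$,*
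$$\|A-\widehat G\Pi_m\|\le2a_m+4\gamma_1,$$
*and, for all $i<D$,*
$$|\widehat\mu_i-\mu_i|\le a_m^2+4\gamma_1,\qquad \sin\angle(\widehat f_i,f_i)\le\frac{3a_m+8\gamma_1}{\mathrm{gap}_i}.$$

The operator norm and the angle are those of $L^2(\pi)$. The metric distortion of [13], which compares the kernel norm with the $L^2(\pi)$ norm, therefore does not appear. The bias is independent of $d$, and the variance depends on $d$ only through $D$. The proof is in Appendix C.

## 6 Spectral Learning Rates

**Eigenfunctions.** Theorem 2 allows degrees up to order $\log n/\log d$. The resulting rate cannot be improved.

**Theorem 3.** *Fix $\tau>0$, $K\ge4$, $L\ge2$ and $0<\varrho\le e^{-0.6\tau}-e^{-0.9\tau}$. Let $\mathcal U_d$ be the class of potentials on $\mathbb R^d$ that satisfy (BH), (BS) and $\mathrm{gap}_1\ge\varrho$. There are $c,C,d_0>0$, depending only on $(\tau,K,L,\varrho)$, such that for $d\ge d_0$ and $d\le n\le\exp(d^{1/5})$,*
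$$c\Big(\frac{\log d}{\log n}\Big)^{3/2}\le\inf_{\widehat f}\sup_{U\in\mathcal U_d}\mathbb E\sin\angle(\widehat f,f_1)\le C\Big(\frac{\log d}{\log n}\Big)^{3/2}.$$
*Polynomial EDMD with $m=\lfloor\log n/(12\log d)\rfloor$ attains the upper bound, with arbitrary output if $m=0$. In the same range,*
$$\inf_{\widehat F}\sup_{U\in\mathcal U_d}\mathbb E\|\widehat F-\nabla U\|\ge c .$$
*Both lower bounds persist if $\frac14I\preceq\nabla^2U\preceq2I$ and the whole path on $[0,n\tau]$ is observed.*

*Proof Sketch.* We construct $\exp(d^{\Omega(m)})$ functions $v$ with bounded gradient and Hessian whose Hermite components of degree $m$ are $\Omega(m^{-1/2})$ apart. We couple each to the slow coordinate of an Ornstein–Uhlenbeck process. The eigenvalue equation transfers that component to $f_1$ with a factor of order $1/m$. Fano's inequality then applies; see Appendix D. ∎

The closest statistical result is due to Bizeul and Klartag [4], who obtain the squared risk $\log d/\log n$ for regression of Lipschitz functions under a Gaussian design. We borrow their idea of building packings from truncated and smoothed random polynomials. Here the Hessian must also be controlled, and the target is defined only through the dynamics.

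**Eigenvalues and Modes.** These escape the lower bound. A trajectory gives access to inner products between the functions $A^jp$, $p\in\mathcal P_m$, even when the functions themselves cannot be learned accurately.

**Theorem 4.** *Assume (BH) and (BS). Let $\Lambda>0$ and $m+1>K\Lambda$. There are $\kappa\in(0,1)$ and $C,\bar\gamma>0$, depending only on $(K,\tau,\Lambda,m)$, with the following property. Run delayed EDMD with $J=\lceil\log n\rceil$ and $\gamma=\gamma_J$, and suppose $\gamma\le\bar\gamma$. With probability at least $1-\delta$, we have $\widetilde\mu_i\le\mu_i$ for every $i<JD$, and*
$$\mu_i-\widetilde\mu_i\le C\gamma^\kappa\qquad\text{whenever }\lambda_i\le\Lambda. \tag{4}$$
*For each $g\in L^4(\pi)$, with probability at least $1-2\delta$, for the same indices and suitable signs of the $f_i$,*
$$|\widehat b^\top\widetilde v_i-\langle g,f_i\rangle|\le C\|g\|_{L^4(\pi)}\sqrt{\frac{(i+1)\gamma^\kappa}{\mathrm{gap}_i}}. \tag{5}$$
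*For fixed $(K,\tau,\Lambda)$, one can take $\kappa\to1$ as $m\to\infty$.*

*Proof Sketch.* By (2), a suitable polynomial $\Phi$ in $A$, compressed to $\mathcal P_m^\perp$, contracts strictly more than $\Phi$ does on the slow eigenspace. A Mori–Zwanzig expansion then writes each slow eigenfunction as $\sum_jA^jp_j$ up to an error $\varepsilon$, with $O(\log(1/\varepsilon))$ terms of norm $\varepsilon^{-O(1)}$. The min–max principle concludes; see Appendix E. ∎

Thus $n/\log^3n\ge C'd^{2m}\varepsilon^{-2/\kappa}/\delta$ suffices for accuracy $\varepsilon$ in (4), with $C'$ independent of $d$. A large fixed degree gives a rate in $n$ arbitrarily close to $n^{-1/2}$. Bound (4) counts multiplicities and needs no gap. Since $\widetilde\mu_i\le\mu_i$, every estimate above $e^{-\tau\Lambda}$ is covered by (4), so none is spurious.

Time delays are a standard device [1, 14], and noisy Krylov pencils are analyzed in [8]. What is new here is that a degree independent of $d$ and $\varepsilon$ captures every slow mode with polynomial conditioning.

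**Choosing $m$.** The condition $m+1>K\Lambda$ is sharp for this method. If $\pi=N(0,KI)$, then $\mathcal P_m$ is invariant under $A$ and orthogonal to the eigenfunctions with $\lambda=(m+1)/K$.

## 7 Conclusion

For Langevin dynamics with bounded Hessian and susceptibility, slow eigenvalues and modes can be learned at polynomial cost in dimension and accuracy. The leading eigenfunction costs $d^{\Theta(\varepsilon^{-2/3})}$ samples, and polynomial EDMD is minimax optimal for it.

Three limitations remain. The constant $K$ is at least the relaxation time, so it grows exponentially with barrier heights. We do not know the optimal power of $d$ for eigenvalues. We also do not know whether (BS) can be replaced by a logarithmic Sobolev inequality.

# Supplementary Material

Appendix A contains background estimates. Appendices B–E prove Theorems 1–4, in that order.

## A Background Estimates

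We use two standard facts from [2]. A measure whose potential has Hessian at least $\alpha I$, $\alpha>0$, satisfies $\mathrm{Var}f\le\alpha^{-1}\mathbb E|\nabla f|^2$. Bochner's formula reads
$$\|Hf\|^2=\|\nabla^2f\|^2+\langle\nabla^2U\,\nabla f,\nabla f\rangle. \tag{6}$$

### A.1 Proof of Example 1

(a) Here $\chi(t)\le1/(\alpha+t)$.

(b) As in [5], couple the Langevin diffusions of the restrained measures with and without $U_1$ synchronously. Their invariant laws are at $W_2$ distance at most $b/(1+t)$. Hence $\chi(t)\le((1+t)^{-1/2}+b(1+t)^{-1})^2$. With $c=b^2+4b$ and $\rho=t/(1+t)$, integration and convexity give
$$\exp\int_0^t\chi\le(1+t)e^{c\rho}\le(1+t)\big(1+(e^c-1)\rho\big)=1+e^ct.$$

(c) Put $t_0=L+1/\chi_0$. For $t\le t_0$ we have $e^{\chi_0t}\le1+\chi_0te^{\chi_0t_0}=1+Kt$. For $t\ge t_0$, the bound $\chi(t)\le1/(t-L)$ gives $\exp\int_0^t\chi\le K(t-L)$.

For coupled wells, take $U=\sum_i(x_i^2/2+w(x_i))+\sum_{i<j}c_{ij}x_ix_j$, with $w$ and $w''$ bounded, $(c_{ij})$ symmetric, and $\max_i\sum_{j\ne i}|c_{ij}|\le\frac12e^{-\operatorname{osc}w}$. By the Holley–Stroock principle, the one-site conditionals of each $\pi^{t,\theta}$ have log-Sobolev constant at least $e^{-\operatorname{osc}w}$. By [17, Theorem 1], the full measure has at least this constant minus the norm of the interaction matrix $(|c_{ij}|)_{i\ne j}$. Hence $\chi\le2e^{\operatorname{osc}w}$. ∎

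### A.2 Proof of Proposition 1

*Tails.* By (BS), $\chi(t_j)\le K$ along a sequence $t_j\downarrow0$. The log-Laplace transform of $\pi^{t_j,0}$ then has Hessian at most $KI$. So $\mathbb Ee^{\theta\cdot(X-X')}\le e^{K|\theta|^2}$ for independent $X,X'$ with that law. Letting $j\to\infty$ shows that $\pi$ is sub-Gaussian.

*Curvature.* Write $\pi_s=e^{-U_s}dy$ and $H_s=-\Delta+\nabla U_s\cdot\nabla$. Given $Y_s=y$, the law of $X$ is $\pi^{1/s,y/s}$. Differentiating in $y$ gives
$$\nabla Q_sf=s^{-1}\mathrm{Cov}(f(X),X\mid Y_s),\qquad\nabla^2U_s=s^{-1}I-s^{-2}\mathrm{Cov}(X\mid Y_s). \tag{7}$$
Let $k(s)=s\exp\int_0^{1/s}\chi$. Then $s\le k(s)\le K+s$, and for almost every $s$,
$$\inf_y\lambda_{\min}(\nabla^2U_s(y))=s^{-1}-s^{-2}\chi(1/s)=k'(s)/k(s). \tag{8}$$

*Evolution.* Let $f,g$ have polynomial growth. The heat equations for $\pi_s$ and $(Q_sf)\pi_s$ give $(\partial_s+\frac12\Delta)Q_sf=-H_sQ_sf$. Also, $\frac d{ds}\int\psi\,d\pi_s=\int(\partial_s+\frac12\Delta)\psi\,d\pi_s$. With norms taken in $L^2(\pi_s)$, it follows that
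$$\frac d{ds}\langle Q_sf,Q_sg\rangle=-\langle\nabla Q_sf,\nabla Q_sg\rangle=-\langle H_sQ_sf,Q_sg\rangle, \tag{9}$$
$$\frac d{ds}\|\nabla Q_sf\|^2=-2\|H_sQ_sf\|^2+\|\nabla^2Q_sf\|^2 .$$
By (8) and Bochner's formula for $\pi_s$,
$$\frac d{ds}\big(k\|\nabla Q_sf\|^2\big)\le-k\|H_sQ_sf\|^2. \tag{10}$$
To justify these manipulations, note that each integrand is the density of $\pi_s$ times a polynomial in $1/s$, $y$, and finitely many $Q_s\psi$ with $\psi$ of polynomial growth. This class is closed under differentiation. By the Jensen and Hölder inequalities, its members have integrals of their absolute values bounded locally uniformly in $s>0$.

*Large noise.* Let $f\in C_c^\infty$, suppose $u=f-\Pi_mf\ne0$, and put $F(s)=\|Q_su\|_{\pi_s}^2$. Gaussian convolution is injective, so $F>0$. Translate so that $\mathbb EX=0$.

The density of $\pi_s$ relative to $N(0,sI)$ is $\mathbb Ee^{(X\cdot y-|X|^2/2)/s}$. By Jensen's inequality it is at least $e^{-\mathbb E|X|^2/(2s)}$. A Gaussian integration gives, for large $s$,
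$$F(s)\le e^{\mathbb E|X|^2/(2s)}\,\mathbb E\big[u(X)u(X')e^{X\cdot X'/s}\big]=O(s^{-m-1}).$$
Here the Taylor terms of order at most $m$ vanish, and the sub-Gaussian tails control the remainder.

*Decay.* By (9), (10) and $\|\nabla Q_su\|^4\le F\|H_sQ_su\|^2$, the ratio $-kF'/F$ is nonincreasing. If it took a value $q<m+1$, then $k(s)\ge s$ would give $F(s)\gtrsim s^{-q}$ for large $s$, a contradiction. Thus $-F'\ge(m+1)F/k$, and so
$$\int_0^\infty\frac Fk\,ds\le\frac{\|u\|^2}{m+1},\qquad F(s)\le\Big(1+\frac sK\Big)^{-m-1}\|u\|^2. \tag{11}$$
By density, the second bound holds for every $u\perp\mathcal P_m$.

*Proof of (2).* By (9), Cauchy–Schwarz with weight $k$, (10) and (11),
$$\langle Q_sf,Q_su\rangle_{\pi_s}=\int_s^\infty\langle H_rQ_rf,Q_ru\rangle_{\pi_r}dr\le\sqrt{\frac{k(s)}{m+1}}\,\|\nabla Q_sf\|_{\pi_s}\|u\| .$$
As $s\to0$,
$$\mathbb E\,\mathrm{Var}(f(X)\mid Y_s)\le\mathbb E(f(X)-f(Y_s))^2=s\|\nabla f\|^2+o(s).$$
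Hence $\langle Q_sf,Q_su\rangle_{\pi_s}\to\langle f,u\rangle=\|u\|^2$. By (7), we also get $\|\nabla Q_sf\|^2_{\pi_s}\le s^{-1}\chi(1/s)(\|\nabla f\|^2+o(1))$. Condition (BS) implies $\liminf_{t\to\infty}t\chi(t)\le1$. This proves (2) on $C_c^\infty$, and by density on $W^{1,2}(\pi)$.

*Proof of (1).* Let $\chi_r$ be the susceptibility of $\pi_r$. Since $(\pi_r)_s=\pi_{r+s}$, (8) gives $s^{-1}-s^{-2}\chi_r(1/s)=(\log k)'(r+s)$. Integrating from $s$ to infinity,
$$\int_0^{1/s}\chi_r=\log\frac{k(r+s)}s\le\log\Big(1+\frac{K+r}s\Big).$$
So $\pi_r$ satisfies (BS) with constant $K+r$. As $P_r$ preserves $\mathcal P_m$, the function $Q_ru$ is orthogonal to $\mathcal P_m$ in $L^2(\pi_r)$. Apply (2) for $\pi_r$, and then (11), to $\mathbb E[h(Y_r)u(X)]=\langle h,Q_ru\rangle_{\pi_r}$. ∎

### A.3 Moments of Polynomials

**Lemma 1.** *Assume (BH) and (BS). Every scalar or vector-valued polynomial $p$ of degree at most $m$ satisfies*
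$$\|\nabla p\|^2\le Lm\|p\|^2,\qquad\|p\|_{L^4}^2\le M_m\|p\|^2,\quad M_m:=(1+4KLm)^m .$$
*Moreover, $KL\ge1$.*

*Proof.* Both bounds are trivial for $m=0$, and we argue by induction. For scalar $p$, (6) gives
$$\|\nabla p\|^4\le\|p\|^2\|Hp\|^2\le\|p\|^2\big(L(m-1)+L\big)\|\nabla p\|^2 .$$
Summing the resulting bound over components proves the first claim.

Next, (2) with degree zero, applied to $|p|^2$, gives $\|p\|_{L^4}^4\le\|p\|^4+4K\|p\|_{L^4}^2\|\nabla p\|_{L^4}^2$. Hence
$$\|p\|_{L^4}^2\le\|p\|^2+4K\|\nabla p\|_{L^4}^2\le(1+4KLmM_{m-1})\|p\|^2\le M_m\|p\|^2 .$$
Finally, a centered linear $p$ satisfies $\|p\|^2\le K\|\nabla p\|^2\le KL\|p\|^2$. ∎

## B Proof of Theorem 1

**Lemma 2.** *Assume (BH), and let $0\le s\le1/(2L)$.*

*(a) If $f\in W^{1,2}(\pi)$, then $\|\nabla Q_sf-Q_s\nabla f\|_{\pi_s}\le2Ls\|\nabla f\|$.*

*(b) If $v\in\mathrm{Dom}(H)$, then $\|Q_sv(Y_s)-v(X)-B_s\cdot\nabla v(X)\|_{L^2}\le3s\|(H+L)v\|$.*

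*Proof.* We may assume $s>0$ and, by density, $f,v\in C_c^\infty$. Given $Y_s=y$, the potential of $X$ is $U(x)+|x-y|^2/(2s)$. Its Hessian is at least $I/(2s)$, so the conditional Poincaré constant is at most $2s$.

(a) Conditional integration by parts and (7) give
$$Q_s\nabla f=\mathrm{Cov}(f,\nabla U+X/s\mid Y_s)=\mathrm{Cov}(f,\nabla U\mid Y_s)+\nabla Q_sf .$$
For a unit vector $e$, the function $e\cdot\nabla U$ is $L$-Lipschitz. Two uses of the conditional Poincaré inequality give
$$|\mathrm{Cov}(f,e\cdot\nabla U\mid Y_s)|^2\le4s^2L^2Q_s(|\nabla f|^2).$$
Take the supremum over $e$ and integrate.

(b) Put $\ell(x,y)=v(x)+(y-x)\cdot\nabla v(x)$, so that $\nabla_x\ell=\nabla^2v(x)(y-x)$. Conditional integration by parts gives $\mathbb E[(Y_s-X)\cdot\nabla v(X)\mid Y_s]=sQ_sHv$. The conditional mean of $\ell(X,Y_s)$ is therefore $Q_sv+sQ_sHv$. By the conditional Poincaré inequality and the independence of $X$ and $B_s$,
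$$\mathbb E\big(\ell(X,Y_s)-Q_sv(Y_s)-sQ_sHv(Y_s)\big)^2\le2s\,\mathbb E|\nabla^2v(X)B_s|^2=2s^2\|\nabla^2v\|^2 .$$
By (6), both $\|\nabla^2v\|$ and $\|Hv\|$ are at most $\|(H+L)v\|$. The claim follows since $1+\sqrt2\le3$. ∎

**Lemma 3.** *Assume (BH). Let $f\in\mathrm{Dom}(H^{3/2})$ and put $\mathcal N=\|(H+L)^{3/2}f\|$. For $0\le r<s\le1/(2L)$, the function $h_{r,s}=Q_rf-P_{s-r}Q_sf$ satisfies $\|\nabla h_{r,s}\|_{\pi_r}\le16s\mathcal N$.*

*Proof.* Let $v\in\mathrm{Dom}(H)$. Condition the expansion of Lemma 2(b) at time $s$ on $(X,B_r)$. This replaces $Q_sv(Y_s)$ by $P_{s-r}Q_sv(Y_r)$ and $B_s$ by $B_r$. Subtracting the expansion at time $r$ gives
$$\|Q_rv-P_{s-r}Q_sv\|_{\pi_r}\le6s\|(H+L)v\|. \tag{12}$$

In the sense of distributions, $H\partial_if=\partial_iHf-(\nabla^2U\nabla f)_i$. The right side is in $L^2(\pi)$, so $\partial_if\in\mathrm{Dom}(H)$ by essential self-adjointness. Since $L\|\nabla f\|\le\mathcal N$,
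$$\|(H+L)\nabla f\|\le\|\nabla(H+L)f\|+L\|\nabla f\|\le2\mathcal N .$$

The operator $P_{s-r}$ is a contraction from $L^2(\pi_s)$ to $L^2(\pi_r)$ and commutes with $\nabla$. Apply Lemma 2(a) at times $r$ and $s$, and (12) to each $\partial_if$. This gives
$$\|\nabla h_{r,s}\|_{\pi_r}\le4Ls\|\nabla f\|+12s\mathcal N\le16s\mathcal N. \qquad∎$$

*Proof of Theorem 1.* Put $\sigma=K/(m+1)$. If $\sigma>1/(4L)$, then (2) gives $\|f-\Pi_mf\|\le\sigma^{1/2}\mathcal N/L\le4\sigma^{3/2}\mathcal N$.

Otherwise, set $r_0=0$ and $r_j=2^{j-1}\sigma$ for $j\ge1$. Choose $N$ with $1/(4L)<r_N\le1/(2L)$. Let $h_j=h_{r_j,r_{j+1}}$ for $j<N$, and let $h_N=Q_{r_N}f$. By Lemma 2(a),
$$\|\nabla h_N\|_{\pi_{r_N}}\le2\|\nabla f\|\le8r_N\mathcal N.$$
With Lemma 3, this gives $\|\nabla h_j\|_{\pi_{r_j}}\le16r_{j+1}\mathcal N$ for all $j\le N$.

Let $u\perp\mathcal P_m$ be a unit vector. The increments of $B$ are independent, so the following sum telescopes:
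$$\langle f,u\rangle=\sum_{j=0}^N\mathbb E[h_j(Y_{r_j})u(X)] .$$
By Lemma 1, $r_j\le K/2$ for $j\le N$. The prefactor in (1) is then at most $\sqrt{2\sigma}\,e^{-r_j/(3\sigma)}$. Therefore
$$|\langle f,u\rangle|\le16\sqrt2\,\sigma^{3/2}\mathcal N\Big(1+\sum_{j\ge1}2^je^{-2^{j-1}/3}\Big).$$
The bracket is less than $8$. Taking the supremum over $u$ proves (3). ∎

## C Proof of Theorem 2

The estimators are independent of the basis, so we take $\phi$ orthonormal in $L^2(\pi)$. Then $C_j:=\mathbb E\widehat C_j$ is the matrix of $\Pi_mA^j\Pi_m$ on $\mathcal P_m$. Put $S=[C_{j+j'}]$ and $T=[C_{j+j'+1}]$, with $0\le j,j'<J$.

**Lemma 4.** *If $\gamma_J\le1/2$, then with probability at least $1-\delta$ the matrices $[\widehat C_{j+j'}]$ and $[\widehat C_{j+j'+1}]$ are within $\gamma_J$ of $S$ and $T$ in operator norm.*

*Proof.* The hypothesis gives $n\ge4J$. Fix $j<2J$ and put $\xi_t=\phi_a(x_t)\phi_b(x_{t+j})$. By Lemma 1, $\mathrm{Var}\,\xi_t\le M_m^2$. The Markov property and $\lambda_1\ge1/K$ give
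$$|\mathrm{Cov}(\xi_t,\xi_{t+l})|\le M_m^2e^{-\tau(|l|-j)_+/K}.$$
The sum over $l\in\mathbb Z$ is at most $4J(1+K/\tau)M_m^2$. Hence each entry of $\widehat C_j$ has variance at most $8J(1+K/\tau)M_m^2/n$. Summing over the $2J^2D^2$ entries of the two block matrices gives $\delta\gamma_J^2$. Markov's inequality for the Frobenius norm concludes. ∎

*Proof of Theorem 2.* Write $\Pi=\Pi_m$. We have $(\lambda+L)e^{-\tau\lambda/3}\le L+2/\tau$ for $\lambda\ge0$, so Theorem 1 gives $\|(I-\Pi)A^{1/2}\|\le a_m$. In particular, $\|A-\Pi A\Pi\|\le2a_m$.

On the event of Lemma 4 with $J=1$,
$$\|\widehat G-C_1\|=\|\widehat C_0^{-1}(\widehat C_1-\widehat C_0C_1)\|\le4\gamma_1 .$$
This proves the operator norm bound.

For a unit vector $v$, the quotient $v^\top\widehat C_1v/v^\top\widehat C_0v$ is within $4\gamma_1$ of $v^\top C_1v$. By the min–max principle, $\widehat\mu_i$ is within $4\gamma_1$ of the corresponding eigenvalue of $\Pi A\Pi$. That operator has the same nonzero eigenvalues as $A^{1/2}\Pi A^{1/2}$, and $\|A-A^{1/2}\Pi A^{1/2}\|\le a_m^2$. Weyl's inequality gives the eigenvalue bound.

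Finally, if $\|\widehat f_i\|=1$, then
$$\mathrm{gap}_i\,\sin\angle(\widehat f_i,f_i)\le\|(A-\mu_i)\widehat f_i\|\le2a_m+a_m^2+8\gamma_1 .$$
This proves the last bound when $a_m\le1$. When $a_m>1$, that bound is trivial. ∎

## D Proof of Theorem 3

### D.1 Upper Bound

If $m=0$, then $\log d/\log n>1/12$ and the bound is trivial. Otherwise $1\le m\le d$, and for large $d$ we have $DM_m\le d^{3m}\le n^{1/4}$. Take $\delta=n^{-1/4}$, so that $\gamma_1\le Cn^{-1/8}\le1/2$. By Theorem 2, the risk is at most $C((m+1)^{-3/2}+n^{-1/8})$. Both terms are $O((\log d/\log n)^{3/2})$.

### D.2 A Packing with Bounded Hessians

In D.2 and D.3, constants $c$ and those implicit in $O(\cdot)$ are absolute. On a standard Gaussian space, $\Gamma$ denotes the projector onto the span of the Hermite polynomials of total degree exactly $m$.

**Lemma 5.** *Let $m\ge2$ and $\ell\ge20m$, and suppose $N=\ell^m$ exceeds an absolute constant. There is a family $(v_\xi)_{\xi\in\Xi}$ of smooth functions on $\mathbb R^{m^2\ell}$, with $\log|\Xi|\ge cN$, such that*
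$$|v_\xi|\le1,\qquad|\nabla v_\xi|\le1,\qquad-I\preceq\nabla^2v_\xi\preceq I,$$
*and, in $L^2$ of the standard Gaussian measure,*
$$\|v_\xi\|\le m^{-1/2},\qquad\|\Gamma(v_\xi-v_{\xi'})\|\ge cm^{-1/2}\quad(\xi\ne\xi').$$

*Proof.* *Step 1: bounded functions.* For $\zeta=(\zeta_1,\dots,\zeta_m)\in(\mathbb R^\ell)^m$ and $\xi\in\mathbb R^N$, put
$$\Theta(\zeta)=N^{-1/2}\zeta_1\otimes\cdots\otimes\zeta_m,\qquad p_\xi=\xi\cdot\Theta,\qquad g_\xi=\sin p_\xi .$$
Then $\Gamma p_\xi=p_\xi$ and $\|p_\xi\|^2=|\xi|^2/N$. The function $g_\xi$ is odd in $\zeta_1$, so it has mean zero.

The variable $|\Theta|^2$ has mean $1$ and variance $(1+2/\ell)^m-1\le1/8$. It therefore lies in $[1/2,3/2]$ with probability at least $1/2$. For independent standard Gaussian vectors $\xi,\xi'$,
$$\mathbb E_{\xi,\xi'}\langle g_\xi-g_{\xi'},p_\xi\rangle=\mathbb E_\zeta\big[|\Theta|^2e^{-|\Theta|^2/2}\big]\ge1/6 .$$

Let $Z=\|\Gamma(g_\xi-g_{\xi'})\|$. Cauchy–Schwarz gives $\mathbb EZ^2\ge1/36$. Since $Z\le2$, we get $\mathbb EZ\ge1/72$. Moreover, $Z$ is $\sqrt{2/N}$-Lipschitz in $(\xi,\xi')$, so Gaussian concentration gives $\mathbb P(Z<1/144)\le e^{-cN}$. By a union bound over independent draws, there is a set $\Xi$ with $\log|\Xi|\ge cN$, for a smaller $c$, on which $Z\ge1/144$ for all distinct pairs.

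*Step 2: smoothing.* Let $q_\xi(\zeta)=\mathbb E\,g_\xi(e^{-1/m}\zeta+\sqrt{1-e^{-2/m}}\,G)$, with $G$ standard Gaussian. Then $|q_\xi|\le1$, $q_\xi$ has mean zero, and $\Gamma q_\xi=e^{-1}\Gamma g_\xi$.

Put $a^2=(e^{2/m}-1)^{-1}\le m/2$. For a unit vector $\omega$, Gaussian integration by parts gives
$$|\partial_\omega q_\xi|\le a\,\mathbb E|G\cdot\omega|\le\sqrt m,\qquad|\partial_\omega^2q_\xi|\le a^2\,\mathbb E|(G\cdot\omega)^2-1|\le m .$$

*Step 3: averaging.* Split $z\in\mathbb R^{m^2\ell}$ into $m$ blocks $z^{(1)},\dots,z^{(m)}$ of size $m\ell$, and set
$$v_\xi(z)=\frac1m\sum_{b=1}^mq_\xi(z^{(b)}).$$
The gradients of the summands are orthogonal and the Hessian is block diagonal. This gives the pointwise bounds. The summands are independent and centered, as are their images under $\Gamma$. This gives the $L^2$ bounds. ∎

### D.3 From Potentials to Eigenfunctions

Choose $m=\lceil4\log n/\log d\rceil$ and $\ell=\lfloor(d-1)/m^2\rfloor$. For large $d$,
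$$4\le m\le\frac{5\log n}{\log d}\le d^{1/5},\qquad\ell\ge d^{1/2}\ge20m,\qquad N=\ell^m\ge n^2\ge dn .$$
Write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$, and regard each $v_\xi$ as a function of $z$. Let $U_*=y^2/4+|z|^2/2$, with Gibbs measure $\nu$ and operator $H_*$. For an absolute constant $\eta\in(0,1/20]$, fixed below, define
$$U_\xi=U_*+\eta V_\xi+\text{const},\qquad V_\xi(y,z)=\sin(y)\,v_\xi(z).$$

We have $|V_\xi|\le1$, $|\nabla V_\xi|\le1$ and $-2I\preceq\nabla^2V_\xi\preceq2I$. Thus $\frac14I\preceq\nabla^2U_\xi\preceq2I$. The supremum and infimum of $d\pi/d\nu$ have ratio at most $e^{2\eta}$.

The first eigenvalues of $H_*$ are $0$, $1/2$ and $1$. By the min–max principle, those of $H$ differ from them by factors of at most $e^{2\eta}$. Hence
$$\lambda_1=\tfrac12+O(\eta)\in[0.4,0.6],\qquad\lambda_2\ge0.9,$$
and $U_\xi\in\mathcal U_d$.

Let $f$ be the $L^2(\pi)$ projection of the coordinate function $y$ onto the span of $f_1$, and put $r=f-y$. Since $(H-\frac12)y=\eta\cos(y)v_\xi$, we have $\|(H-\frac12)r\|=O(\eta m^{-1/2})$. The spectral support of $r$ lies in $\{0\}\cup[0.9,\infty)$, where $\sqrt{1+\lambda}\le4|\lambda-\frac12|$. Therefore
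$$\|r\|_\nu+\|\nabla r\|_\nu=O(\eta m^{-1/2}). \tag{13}$$

The eigenvalue equation can be written as
$$(H_*-\lambda_1)f=-\eta\cos(y)v_\xi-\eta\nabla V_\xi\cdot\nabla r .$$
Extend $\Gamma$ to $L^2(\nu)$ by first integrating out $y$. Then $\Gamma H_*=m\Gamma$, and $\mathbb E_\nu\cos y=e^{-1}$. By (13), with the error measured in $L^2(\nu)$,
$$(m-\lambda_1)\Gamma f=-\eta e^{-1}\Gamma v_\xi+O(\eta^2m^{-1/2}).$$
Also $\|f\|_\nu=\sqrt2+O(\eta)$ and $\|\Gamma v_\xi\|_\nu\le m^{-1/2}$. So the normalized eigenfunction $\bar f_\xi=f/\|f\|_\nu$ satisfies
$$\Gamma\bar f_\xi=-\frac{\eta}{\sqrt2\,e\,(m-\frac12)}\,\Gamma v_\xi+O(\eta^2m^{-3/2}).$$

Fix $\eta$ small enough. Lemma 5 then gives $\|\bar f_\xi-\bar f_{\xi'}\|_\nu\ge cm^{-3/2}$ for $\xi\ne\xi'$. By (13), these unit vectors have positive inner products. Hence
$$\sin\angle_\nu(\bar f_\xi,\bar f_{\xi'})\ge cm^{-3/2}. \tag{14}$$
The forces are separated by a constant:
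$$\|\nabla U_\xi-\nabla U_{\xi'}\|_\nu^2\ge\eta^2\,\mathbb E_\nu[\sin^2y]\;m\,\|\Gamma(v_\xi-v_{\xi'})\|_\nu^2\ge c. \tag{15}$$

### D.4 Lower Bounds

Let $\mathbb P_\xi$ and $\mathbb P_*$ be the laws of the stationary paths on $[0,n\tau]$ under $U_\xi$ and $U_*$. By Girsanov's theorem,
$$\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_*)\le2\eta+\eta^2n\tau/4 .$$
We have $\log|\Xi|\ge cdn$. By Fano's inequality, once $d\ge d_0(\tau)$, every estimator of a uniformly drawn $\xi\in\Xi$ errs with probability at least $1/2$.

The function $\sin\angle_\nu$ is a metric on lines. For all potentials in the family, it agrees with $\sin\angle_\pi$ up to a factor $e^\eta$, and the $L^2$ norms do too. Apply the nearest-neighbor rule to an estimator of $f_1$, or of $\nabla U$. With probability at least $1/2$, its error in $L^2(\nu)$ geometry is at least half the separation given by (14), or by (15). Since $m\le5\log n/\log d$, both lower bounds follow. ∎

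## E Proof of Theorem 4

Write $\Pi=\Pi_m$ and $\Pi^\perp=I-\Pi$. Let $E$ be the span of the $f_i$ with $\lambda_i\le\Lambda$. By (2) and $K\Lambda<m+1$, the map $\Pi$ is injective on $E$. Thus $\dim E\le D$.

Identify $v\in\mathbb R^{JD}$ with $(p_0,\dots,p_{J-1})\in\mathcal P_m^J$, and put $\Psi v=\sum_jA^jp_j$. Then $S=\Psi^*\Psi$ and $T=\Psi^*A\Psi$.

Take $\bar\gamma\le1/2$ and work on the event of Lemma 4. There $\frac12I\preceq\widehat C_0\preceq\frac32I$, so
$$S+\tfrac\gamma2I\preceq\widetilde S\preceq S+6\gamma I,\qquad T-6\gamma I\preceq\widetilde T\preceq T. \tag{16}$$

*Step 1: the one-sided bound.* If $\widetilde\mu_i\le0$ there is nothing to prove. Otherwise, on the span of $\widetilde v_0,\dots,\widetilde v_i$, (16) gives
$$\langle\Psi v,A\Psi v\rangle\ge\widetilde\mu_i\big(\|\Psi v\|^2+\tfrac\gamma2|v|^2\big).$$
So $\Psi$ is injective on this span, and the min–max principle gives $\mu_i\ge\widetilde\mu_i$.

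*Step 2: a filter.* We construct numbers $0<\theta<\beta\le1$ and a polynomial $\varphi$, depending only on $(K,\tau,\Lambda,m)$, such that $\Phi=\varphi(A)$ satisfies
$$0\preceq\Phi\preceq I,\qquad\Phi\succeq\beta I\text{ on }E,\qquad\|\Pi^\perp\Phi\Pi^\perp\|\le\theta. \tag{17}$$

Choose $\Lambda'>\Lambda$ and $\eta>0$ such that
$$\theta:=\frac{K\Lambda'}{m+1}+\eta<1-\eta=:\beta.$$
By the Weierstrass theorem, there is a polynomial $\varphi:[0,1]\to[0,1]$ that is at least $1-\eta$ on $[e^{-\tau\Lambda},1]$ and at most $\eta$ on $[0,e^{-\tau\Lambda'}]$.

Let $E'$ be the spectral projector of $H$ onto $[0,\Lambda']$. Then $\Phi\preceq E'+\eta I$, and (2) gives $\|\Pi^\perp E'\|^2\le K\Lambda'/(m+1)$. This proves (17).

For large $m$ we instead take
$$\varphi(x)=x,\qquad\beta=e^{-\tau\Lambda},\qquad\theta=\frac K{\tau(m+1)}. \tag{18}$$
This also satisfies (17), because (2) gives $\|\Pi^\perp A^{1/2}\|^2\le\frac K{m+1}\sup_\lambda\lambda e^{-\tau\lambda}$.

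*Step 3: representing slow functions.* Let $q=\deg\varphi$, and let $w$ be the larger of $1$ and the sum of the absolute values of the coefficients of $\varphi$. Set
$$Z=\max\Big\{\frac{4w^2}{\beta\theta},e^q\Big\},\qquad\kappa=\frac{\log(\beta/\theta)}{\log Z},\qquad\ell=\Big\lfloor\frac{\log(1/\gamma)}{\log Z}\Big\rfloor .$$
Then $\kappa\in(0,1)$, and the choice (18) gives $\kappa\to1$ as $m\to\infty$. For small $\bar\gamma$ we have $\ell\ge1$. Since $\gamma\ge n^{-1/2}$, we also have $q\ell<J$.

For $f\in E$, put $h=(\Phi|_E)^{-\ell}f$. Telescoping gives
$$f=\sum_{j=1}^\ell\Phi^j\,\Pi(\Phi\Pi^\perp)^{\ell-j}h+(\Phi\Pi^\perp)^\ell h .$$
Expand each $\Phi^j$ in powers of $A$. The sum then equals $\Psi v(f)$, where $v(f)$ is linear in $f$. By (17),
$$\|f-\Psi v(f)\|\le\epsilon\|f\|,\quad\epsilon:=\theta^{\ell-1}\beta^{-\ell},$$
$$|v(f)|\le\beta^{-\ell}\sum_{j=1}^\ell w^j\|f\|\le R\|f\|,\quad R:=(2w/\beta)^\ell .$$
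The choice of $\ell$ gives $\gamma R^2\le(\theta/\beta)^\ell\le(\beta/\theta)\gamma^\kappa$. Thus $\epsilon$ and $\gamma R^2$ are both at most $\theta^{-2}\gamma^\kappa$.

*Step 4: eigenvalues.* Put $\Delta=17\theta^{-2}\gamma^\kappa$, and decrease $\bar\gamma$ so that $\Delta<e^{-\tau\Lambda}$. Then $\epsilon<1$, so $f\mapsto v(f)$ is injective.

Let $\lambda_i\le\Lambda$, and let $f$ be a unit vector in the span of $f_0,\dots,f_i$. For $v=v(f)$, (16) gives
$$\frac{v^\top\widetilde Tv}{v^\top\widetilde Sv}\ge\frac{\mu_i-2\epsilon-6\gamma R^2}{1+3\epsilon+6\gamma R^2}\ge\mu_i-5\epsilon-12\gamma R^2\ge\mu_i-\Delta .$$
The min–max principle proves (4).

*Step 5: modes.* We use the curvature argument of [19]. Let $\lambda_i\le\Lambda$ and $\mathrm{gap}_i>0$, and put
$$\psi_j=\Psi\widetilde v_j,\qquad R_i=\sum_{j\le i}\psi_j\otimes\psi_j,\qquad E_i=\sum_{j\le i}f_j\otimes f_j .$$
By (16), the Gram matrix of the $\psi_j$ is at most the identity. So $0\preceq R_i\preceq I$ and $\operatorname{tr}R_i\le i+1$. Hence $\omega:=i+1-\operatorname{tr}(E_iR_i)$ satisfies $\omega\ge\operatorname{tr}((I-E_i)R_i)$. Using (16) and Step 4,
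$$(\mu_i-\mu_{i+1})\,\omega\le\operatorname{tr}\big(A(E_i-R_i)\big)\le\sum_{j\le i}(\mu_j-\widetilde\mu_j)\le(i+1)\Delta .$$
It follows that $\|R_i-E_i\|_{\rm HS}^2\le2\omega\le2(i+1)\Delta/\mathrm{gap}_i$. The same bound holds for $R_{i-1}-E_{i-1}$.

Choose the sign of $f_i$ so that $\langle\psi_i,f_i\rangle\ge0$. Then
$$\|\psi_i-f_i\|\le\sqrt2\,\|\psi_i\otimes\psi_i-f_i\otimes f_i\|_{\rm HS}\le4\sqrt{(i+1)\Delta/\mathrm{gap}_i}.$$

Finally, $\mathbb E\widehat b=\Psi^*g$. The variance computation in Lemma 4 gives $\mathbb E|\widehat b-\Psi^*g|^2\le\delta\gamma^2\|g\|_{L^4}^2$. So, outside a further event of probability at most $\delta$, we have $|\widehat b-\Psi^*g|\le\gamma\|g\|_{L^4}$. By (16), $|\widetilde v_i|^2\le2/\gamma$. Therefore
$$|\widehat b^\top\widetilde v_i-\langle g,f_i\rangle|\le\sqrt{2\gamma}\,\|g\|_{L^4}+\|g\|\,\|\psi_i-f_i\|,$$
which proves (5). ∎
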